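\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\so}{\mathfrak{so}(n)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\Ro}{\mathcal{R}_{\rm o}}
\newcommand{\Rc}{\mathcal{R}_{\rm c}}
\newcommand{\Ot}{\widetilde{O}}

\begin{document}

\title{Minimax Recovery of Angular Velocity\\ from Observations on Stiefel Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurately the whole angular velocity of a rotation in $SO(n)$ can be recovered when $k$ of its columns are observed continuously. The motion is perturbed by isotropic multiplicative white noise of known intensity $\sigma$, and the angular acceleration is bounded by a known constant $L$. No bound on the speed and no excitation condition are assumed. After an explicit initial time, the minimax root mean square error is found for all $k$, $L$ and $\sigma$, up to factors depending only on $n$. It is the error $(L\sigma^2)^{1/3}$ of complete observation plus a price for the missing columns. For velocities independent of the noise, this price is zero if $k\geq n-1$, is $L^{1/2}$ if $(n-1)/2\leq k\leq n-2$, and is $L^{4/7}\sigma^{-2/7}$ for smaller $k$. If the velocity may be produced by an unknown feedback, it is $L^{3/5}\sigma^{-2/5}$ for every $k\leq n-2$. Thus one column always gives a bounded error, but in the last two cases the optimal error diverges as the noise vanishes.
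\end{abstract}

\section{Introduction}

Without a working gyroscope, the angular velocity of a body has to be inferred from its orientation, and often only a part of the orientation is measured. Boulanger, Said, Le Bihan and Manton \cite{BSLM} model this situation by a process on the Stiefel manifold $V_{n,k}$ with multiplicative noise, and derive a particle filter from its anti-development. At each instant one part of the velocity, called vertical, does not move the observation. Their simulations on the sphere suggest that this part can nevertheless be recovered when the velocity varies slowly, and is lost when it varies quickly. They leave open when recovery is possible, and with what accuracy.

We answer this question for velocities of bounded acceleration, without assuming a stochastic model for them. Theorem \ref{main} gives the order of the minimax error on every Stiefel manifold. When $L\leq\sigma^4$, one column is as good as the full orientation, up to a constant. For faster variation the answer depends on how the velocity is produced. If it is independent of the noise, there is a transition at half of the columns: as $\sigma\to0$, the long-time error stays bounded for $k\geq\lfloor n/2\rfloor$ and grows like $\sigma^{-2/7}$ otherwise. If it may react to the observation, the error grows like $\sigma^{-2/5}$ for all $k\leq n-2$, including a single vector in $\mathbb{R}^3$. The reason is that a hidden spin may be visible only through the way it turns the noise.

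Earlier guarantees for this type of problem need excitation. The observer of Magnis and Petit \cite{MP} uses one vector, and assumes a known torque, a bounded speed and persistent excitation; they verify the last condition for almost all free rotations. General tracking bounds assume excitation \cite{GL} or uniform stability \cite{MPR}. For \emph{constant} linear systems, invariant subspaces are the known obstruction to identification \cite{SRS}, and process noise is known to help \cite{SMTJR,WGHHG}. To our knowledge, neither the two exponents above nor the transition in the minimax error has appeared before.

Several of our tools have precedents. Estimating a frequency by a stochastic area goes back to Arat\'o, Kolmogorov and Sinai \cite{AKS}. Removing the free response of a system by a polynomial filter is classical; see \cite{SBR}. Hiding a change of variance behind a random mean with matched moments is the idea of the lower bound in \cite{WBCL}. The two main new ingredients are an area statistic whose error is uniform in the speed, and a perturbation of bounded acceleration which hides the rotation of the noise on the whole group.

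Section \ref{geom} fixes the notation, and Section \ref{model} gives the model and the main theorem. Section \ref{area} constructs an estimator from one column. Section \ref{half} treats the case where half of the columns are observed. Sections \ref{mask} and \ref{feed} prove the two divergent lower bounds, and Section \ref{full} deals with complete observation.

\section{Geometry of Stiefel manifolds and notation}
\label{geom}

Let $V_{n,k}=\{P\in\mathbb{R}^{n\times k}:P^TP=I_k\}$, with $n\geq2$ and $1\leq k\leq n$. On the space $\so$ of skew-symmetric matrices put $|\xi|^2=\frac12\operatorname{tr}\xi^T\xi$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, so that $\|\xi\|\leq|\xi|$. The $L^q$ norm of a random variable is $\|\cdot\|_q$, with $2\leq q<\infty$. Positive constants $c,C$ depend only on $n$, and $C_q$ also on $q$. The symbol $\asymp$ denotes equality up to factors depending only on $n$.

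A matrix $\xi\in\so$ is \emph{vertical} at $P$ if $\xi P=0$. Nonzero vertical matrices exist exactly when $k\leq n-2$. In that case $J_P$ denotes one of rank two and norm one, chosen measurably in $P$. The \emph{horizontal} part $\xi^{\mathcal H}=\xi-(I-PP^T)\xi(I-PP^T)$ of any $\xi\in\so$ satisfies
\begin{equation}
\xi^{\mathcal H}P=\xi P,\qquad |\xi^{\mathcal H}|\leq\|\xi P\|_F .
\label{hor}
\end{equation}

\section{Filtering under a bounded acceleration}
\label{model}

\subsection{Observation model}

Let $w$ be a standard Brownian motion in $\so$ for a filtration $(\mathcal F_s)$. As in \cite{BSLM}, the observation starts from a fixed $P_0\in V_{n,k}$ and solves
\begin{equation}
dP_s=(x_s\,ds+\sigma\circ dw_s)P_s=(x_s-\gamma I)P_s\,ds+\sigma\,dw_sP_s,
\qquad \gamma=\tfrac{n-1}{2}\sigma^2 .
\label{obs}
\end{equation}
The angular velocity $x_s\in\so$ is \emph{admissible} if it is adapted and $|x_s-x_u|\leq L|s-u|$ for all $s,u$. Its initial value is unrestricted. An estimator $\hat x$ is a Borel function of $(P_s)_{s\leq t}$, which may depend on $L$, $\sigma$ and $t$. Define the \emph{open-loop} and \emph{closed-loop} errors
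$$
\Ro(t)=\inf_{\hat x}\sup_{x\text{ deterministic}}\|\hat x-x_t\|_2,\qquad
\Rc(t)=\inf_{\hat x}\sup_{x\text{ adapted}}\|\hat x-x_t\|_2,
$$
with both suprema over admissible velocities. By conditioning, $\Ro$ is unchanged if random velocities independent of $w$ are allowed.

We use two standard facts. First, suppose that $x$ is deterministic, and let $\dot G_s=x_sG_s$, $G_0=I$. Since $\int G^{-1}dw\,G$ is a Brownian motion,
\begin{equation}
P_s=G_sB_sP_0,\qquad \Big\|\sup_{u\leq s}\|B_u-I\|\Big\|_q\leq C_q\sigma\sqrt s,
\label{fact}
\end{equation}
where $B$ is a Brownian motion on $SO(n)$ run at speed $\sigma^2$. In particular, when $\sigma^2s\geq1/2$ and $k<n$, the density of $P_s$ with respect to the uniform law is at most $C$.

Second, let $x,x'$ be bounded nonanticipating functions of the observed path for which (\ref{obs}) is well posed. By (\ref{hor}) and Girsanov's theorem, the corresponding laws of the observation satisfy
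\begin{equation}
\operatorname{KL}(\mathbb P_x\,\|\,\mathbb P_{x'})\leq\frac1{2\sigma^2}\,\E_x\int_0^t\|(x_s-x'_s)P_s\|_F^2\,ds .
\label{kl}
\end{equation}
Total variation is bounded by Pinsker's inequality $\operatorname{TV}^2\leq\operatorname{KL}/2$ \cite{Tsy}.

\subsection{The minimax error}

\begin{theorem}
\label{main}
For all $L,\sigma>0$ and all $t\geq\sigma^{-2}+(\sigma/L)^{2/3}$,
\begin{align*}
\Ro(t)&\asymp(L\sigma^2)^{1/3}+
\begin{cases}
0&\text{if } n\leq k+1,\\
L^{1/2}&\text{if } k+2\leq n\leq2k+1,\\
L^{4/7}\sigma^{-2/7}&\text{if } n\geq2k+2,
\end{cases}\\
\Rc(t)&\asymp(L\sigma^2)^{1/3}+
\begin{cases}
0&\text{if } n\leq k+1,\\
L^{3/5}\sigma^{-2/5}&\text{if } n\geq k+2 .
\end{cases}
\end{align*}
\end{theorem}

\begin{IEEEproof}
The change of time $s\mapsto s\sqrt L$ replaces $(x,\sigma^2,L)$ by $(x/\sqrt L,\sigma^2/\sqrt L,1)$ and preserves the statement. So take $L=1$. Proposition \ref{classical} gives the lower bound $c\sigma^{2/3}$ in all cases, and the upper bound for $n\leq k+1$. The other upper bounds follow from Theorem \ref{upper}, with $\rho=\max(\sigma^{2/3},\sigma^{-2/7})$ or $\rho=\max(\sigma^{2/3},\sigma^{-2/5})$, and from Theorem \ref{middle}. The other lower bounds are needed only for small $\sigma$. They are Propositions \ref{floor}, \ref{seven} and \ref{five}.
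\end{IEEEproof}

\emph{From now on $L=1$.} The exponents can be anticipated as follows. Areas measured on blocks of length $h$ during a time $\rho$ estimate a spin with standard deviation $(h\rho)^{-1/2}$, while the spin changes by $\rho$. This suggests $h=\rho^{-3}$. The unknown acceleration biases the areas by $h^2/\sigma^2$ in open loop and by $\sqrt h/\sigma$ in closed loop. Equating the bias with $\rho$ gives $\rho=\sigma^{-2/7}$ and $\rho=\sigma^{-2/5}$.

\section{Estimation from the rotation of the noise}
\label{area}

\subsection{Window functions}

Fix a trial velocity $a\in\so$ and an orthonormal basis of $\mathbb C^n$ with $ae_r=i\lambda_re_r$. For a function $f$ on $[0,h]$ and a matrix or scalar $b$, put
$$
\T_bf(u)=\int_u^hf(s)e^{(s-u)b}\,ds .
$$
The following windows suppress the free motion, however large $a$ is.

\begin{proposition}
\label{windows}
For every $h>0$ and every pair $j,l$, there are smooth complex functions $\phi,\psi$, compactly supported in $(0,h)$ and bounded by $C$, such that for all $b,\xi\in\so$,
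\begin{gather}
\Big\|\int_0^hf(s)e^{sb}ds\Big\|\leq Ch^3|b-a|^2\qquad(f=\phi,\psi),\label{notch}\\
e_j^*\int_0^h\big[\bar\psi\,\xi\,\T_a\phi-\phi\,(\T_a\psi)^*\xi\big]du\;e_l=h^2\,e_j^*\xi e_l .\label{gain}
\end{gather}
\end{proposition}

\begin{IEEEproof}
By rescaling, assume $h=1$. Fix a smooth $\beta\geq0$ of integral one with compact support in $(0,1)$. Define
\begin{equation}
\partial_r=-\Big(\frac d{ds}+i\lambda_r\Big),\qquad \nabla_r=\frac{\partial_r}{1+|\lambda_r-\lambda_l|},
\label{nabla}
\end{equation}
and set
$$
g=\prod_{r=1}^n\nabla_r^2\,\big(\beta e^{-i\lambda_ls}\big),\qquad
\phi=\nabla_j\nabla_lg,\qquad
\psi_0=\frac{(\partial_j+\partial_l)g}{1+|\lambda_j-\lambda_l|},\qquad
\psi=\frac{\psi_0}{\int|\psi_0|^2}.
$$
Both $\phi$ and $\psi_0$ have the form $e^{-i\lambda_ls}\pi(d/ds)\beta$. Here $\pi$ is a product of at most $2n+2$ polynomials of degree at most one, each with coefficients of $\ell^1$ norm in $[1,2]$. Such products form a compact set of nonzero polynomials, and none of them annihilates $\beta$. Hence $|\phi|,|\psi_0|\leq C$ and $\int|\psi_0|^2\geq c$.

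Write $\hat f(\mu)=\int f(s)e^{i\mu s}ds$. The operator $\partial_r$ multiplies $\hat f$ by $i(\mu-\lambda_r)$. Thus $\hat\phi$ and $\hat\psi$ have double zeros at every $\lambda_r$, and their second derivatives are bounded. Every eigenvalue of $b$ is within $|b-a|$ of an eigenvalue of $a$, which proves (\ref{notch}).

Since $\hat\phi(\lambda_j)=0$, Fubini's theorem gives $\int\phi\,\overline{\T_{i\lambda_j}\psi}=-\int\bar\psi\,\T_{i\lambda_j}\phi$. The left side of (\ref{gain}) is therefore $e_j^*\xi e_l\int\bar\psi\,(\T_{i\lambda_l}+\T_{i\lambda_j})\phi$. Finally, $\T_{i\lambda_r}\partial_r$ is the identity on compactly supported functions, so $(\T_{i\lambda_l}+\T_{i\lambda_j})\phi=\psi_0$.
\end{IEEEproof}

\subsection{The statistic on one block}

Consider a block of length $h$, with time measured from its beginning. Let $p_s$ be $e^{\gamma s}$ times the first column of $P_s$. By (\ref{obs}),
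$$
dp_s=x_sp_s\,ds+\sigma\,dN_s,\qquad d\langle N,N^T\rangle_s=Q_s\,ds,\qquad Q_s=e^{2\gamma s}I-p_sp_s^T,
$$
where $N$ is a martingale. From the residual $dy_s=dp_s-ap_s\,ds$, form
\begin{gather*}
F(\phi)=\int_0^h\phi\,dy,\qquad
H(\phi,\psi)=\int_0^h\phi(s)\,dy_s\Big(\int_0^s\psi(u)p_u\,du\Big)^*,\\
Y_{jl}=h^{-2}e_j^*\Big[\sigma^{-2}F(\phi)F(\psi)^*-\int_0^h\phi\bar\psi\,Q\,ds+H(\phi,\psi)+H(\psi,\phi)^*\Big]e_l .
\end{gather*}
Integration by parts shows that $Y_{jl}$ is a continuous function of the observed path.

\begin{proposition}
\label{block}
Let $x$ be admissible, with $|x_s-a|\leq\omega$ on the block. Assume $\omega h\leq2$ and $\sigma^2h\leq1$, and put $\Xi=\sigma^{-2}(h^2+\omega^6h^4)$. Conditionally on $\mathcal F_0$, we have $\|Y_{jl}\|_q\leq C_q(h^{-1}+\Xi)$ and
$$
\big|\E Y_{jl}-e_j^*(x_0-a)e_l\big|\leq C\Big[h(1+\omega^2+\omega\sigma^2)+\Xi+\frac{\sqrt h}{\sigma}\Big].
$$
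The last term can be omitted if $x$ is deterministic.
\end{proposition}

\begin{IEEEproof}
Put $\xi=x_0-a$ and $\T=\T_{x_0}$. Variation of constants around $x_0$ gives $F(\phi)=\sigma M(\phi)+D_0(\phi)+D_1(\phi)$, where
$$
M(\phi)=\int_0^h(\phi I+\xi\T\phi)\,dN,\quad
D_0(\phi)=\xi\int_0^h\phi\,e^{sx_0}p_0\,ds,\quad
D_1(\phi)=\int_0^h(\phi I+\xi\T\phi)(x_u-x_0)p_u\,du .
$$
Here $\|M\|_q\leq C_q\sqrt h$ and $|D_1|\leq Ch^2$, while $|D_0|\leq C\omega^3h^3$ by (\ref{notch}). Also $\|H\|_q\leq C_qh(\omega h+\sigma\sqrt h)\leq C_qh$. The moment bound follows.

Products of two $D$ terms contribute $O(\Xi)$ to $\E Y_{jl}$. Products of $M$ and $D_0$ have mean zero. Products of $M$ and $D_1$ contribute $O(\sqrt h/\sigma)$. If $x$ is deterministic, then $\|p_u-G_up_0\|_2\leq C\sigma\sqrt h$. In that case $D_1$ is within $C\sigma h^{5/2}$ in $L^2$ of an $\mathcal F_0$-measurable vector, and the last contribution is only $O(h)$.

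By It\^o's isometry and $\xi^*=-\xi$,
$$
\E\Big[M(\phi)M(\psi)^*-\int\phi\bar\psi\,Q\Big]
=\E\int\big[\bar\psi\,\xi(\T\phi)Q-\phi\,Q(\T\psi)^*\xi\big]du+O(\omega^2h^3).
$$
For $u\leq s$ we have $\E[p_s|\mathcal F_u]=e^{(s-u)x_0}p_u+O(h^2)$ and $x_s-a=\xi+O(h)$. Therefore
$$
\E H(\phi,\psi)=\E\int\bar\psi\,\xi(\T\phi)\,pp^T\,du+O(h^3).
$$
Adding the two $H$ terms thus replaces $Q_u$ by $e^{2\gamma u}I$ on the right of the isometry formula. Replacing $e^{2\gamma u}$ by $1$ costs $O(\omega\sigma^2h^3)$, and replacing $\T_{x_0}$ by $\T_a$ costs $O(\omega^2h^3)$. Now apply (\ref{gain}).
\end{IEEEproof}

\subsection{The estimator}

\begin{theorem}
\label{upper}
Let $t\geq\rho\geq1$ and $\rho^{-7}\leq\sigma^2\leq\rho^3$. There is an estimator, using only the first column on $[t-\rho,t]$, such that $\|\hat x-x_t\|_q\leq C_q\rho$ for all $q$ and all deterministic admissible $x$. If also $\sigma^2\geq\rho^{-5}$, this holds for all admissible $x$.
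\end{theorem}

\begin{IEEEproof}
Work conditionally on $\mathcal F_{t-\rho}$ and write $x_*=x_{t-\rho}$. For $m\geq2$, cut the interval into $N_m=8^m\lceil\rho^4\rceil$ blocks of length $h=\rho/N_m$. Average $\sum_{j,l}Y_{jl}e_je_l^*$ over the blocks, project orthogonally on $\so$, and call the result $\hat\xi_m(a)$. We claim that
\begin{equation}
|x_*-a|\leq4^m\rho\quad\Longrightarrow\quad\|a+\hat\xi_m(a)-x_*\|_q\leq C_q8^{m/2}\rho .
\label{level}
\end{equation}
Apply Proposition \ref{block} with $\omega=2\cdot4^m\rho$. Since $h\leq8^{-m}\rho^{-3}$, its hypotheses hold, and
$$
\Xi\leq C\sigma^{-2}\rho^{-6}\leq C\rho,\qquad h(1+\omega^2+\omega\sigma^2)\leq C2^m\rho .
$$
Moreover $\sqrt h/\sigma\leq\rho$ if $\sigma^2\geq\rho^{-5}$, and $x$ stays within $\rho$ of $x_*$. The conditionally centred block statistics are martingale differences. By Burkholder's inequality, their average has $L^q$ norm at most $C_q(h^{-1}+\Xi)N_m^{-1/2}\leq C_q8^{m/2}\rho$. This proves (\ref{level}).

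Let $\Lambda\subset\so$ be a cubic lattice of covering radius $\rho$. For an integer $K\geq2$, start from $a_K=0$ and perform the following steps for $m=K,\dots,2$:
\begin{enumerate}
\item Project $\hat\xi_m(a_m)$ on the ball of radius $4^m\rho$ about zero.
\item Add the result to $a_m$, and let $a_{m-1}$ be a nearest point of $\Lambda$.
\end{enumerate}
Call level $m$ \emph{bad} if some $a\in\Lambda$ with $|x_*-a|\leq4^m\rho$ has $|a+\hat\xi_m(a)-x_*|>4^m\rho/8$. By (\ref{level}), this has probability at most $C_q4^{mn^2}2^{-mq/2}$ for every $q$. Let $m_*$ be the largest bad level, or $1$ if there is none. Every moment of $4^{m_*}$ is then bounded by a constant.

Suppose that $K\geq m_*$ and $4^K\rho\geq|x_*|$. At a level that is not bad, $|a_m-x_*|\leq4^m\rho$ implies
$$
|a_{m-1}-x_*|\leq4^m\rho/8+\rho\leq4^{m-1}\rho .
$$
Hence $|a_{m_*}-x_*|\leq4^{m_*}\rho$. The remaining steps have total length at most $C4^{m_*}\rho$. So $|a_1-x_t|\leq C4^{m_*}\rho$ for all large $K$. Take for $\hat x$ the coordinatewise upper limit of $a_1$ as $K\to\infty$, and zero where it is not finite.
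\end{IEEEproof}

\section{Observation of half of the columns}
\label{half}

In open loop the velocity cannot be aligned with the current frame, which is eventually random. We show that $\lfloor n/2\rfloor$ random columns see every fast rotation.

Let $E_+(a)\subset\mathbb C^n$ be the span of the $e_r$ with $\lambda_r>0$. Let $\Pi_{a,\tau}$ be the orthogonal projection on the span of those with $|\lambda_r|\geq1/\tau$. Define
$$
\kappa(a,P)=\min\{|P^Tz|:z\in E_+(a),\ |z|=1\},\qquad\kappa(0,P)=1 .
$$

\begin{proposition}
\label{visible}
For all $a,\xi\in\so$, $P\in V_{n,k}$ and $\tau>0$,
\begin{equation}
\kappa(a,P)\,\|\xi\Pi_{a,\tau}\|\leq\frac C\tau\int_0^\tau\|\xi e^{sa}P\|\,ds .
\label{vis}
\end{equation}
If $n\leq2k+1$, $a$ is fixed and $P$ is uniform, then $\mathbb P(\kappa(a,P)\leq\epsilon)\leq C\epsilon^2$ for all $\epsilon>0$.
\end{proposition}

\begin{IEEEproof}
Rescale to $\tau=1$ and fix $l$ with $\lambda_l\geq1$. With the notation (\ref{nabla}), let $f=\prod_{\lambda_r\leq0}\nabla_r(\beta e^{-i\lambda_ls})$. Then $|f|\leq C$, $|\hat f(\lambda_l)|\geq2^{-n}$, and $\hat f(\lambda_r)=0$ whenever $\lambda_r\leq0$. The matrix $Z=\xi\int f(s)e^{sa}ds$ vanishes on $E_+(a)^\perp$, so
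$$
\|ZP\|=\|P^TZ^*\|\geq\kappa\|Z\|\geq2^{-n}\kappa|\xi e_l| .
$$
Negative frequencies follow by complex conjugation. This proves (\ref{vis}).

For $a\neq0$, let the $m$ columns of $U$ be an orthonormal basis of $E_+(a)$. Then $m\leq\lfloor n/2\rfloor\leq k$ and $U^TU=0$. Realize $P$ through $\Gamma=P(\Gamma^T\Gamma)^{1/2}$, where $\Gamma$ is a standard real Gaussian $n\times k$ matrix. The matrix $\Gamma^TU$ has independent standard complex Gaussian entries, and its least singular value is at most $\|\Gamma\|\kappa$. If this singular value is at most $\epsilon$, some column is within $\sqrt m\,\epsilon$ of the span of the others. That span has complex codimension at least one, so the probability is at most $C\epsilon^2$. Since $\|\Gamma\|$ is independent of $P$, we obtain $\mathbb P(\|\Gamma\|\leq1)\,\mathbb P(\kappa\leq\epsilon)\leq C\epsilon^2$.
\end{IEEEproof}

\begin{theorem}
\label{middle}
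If $k+2\leq n\leq2k+1$, $\sigma\leq1$ and $t\geq\sigma^{-2}$, then $\Ro(t)\leq C$.
\end{theorem}

\begin{IEEEproof}
Let $\tilde x$ be the estimator of Theorem \ref{upper} with $\rho=\sigma^{-2/7}$. It suffices unless $\sigma$ is small, which we now assume. Relabel $[t-1,t]$ as $[0,1]$. It is enough to estimate $x_0$. The new $P_0$ has bounded density, so $\kappa_0=\kappa(x_0,P_0)$ satisfies $\mathbb P(\kappa_0\leq\epsilon)\leq C\epsilon^2$. Put
$$
\mathcal G_\tau=\frac1\tau\int_0^\tau P_sP_s^Tds,\qquad
\mathcal Y_\tau=\frac1\tau\int_0^\tau(dP_s+\gamma P_s\,ds)P_s^T .
$$
Call $a\in\so$ \emph{consistent} if, for all powers of two $\tau\in[\sigma^{1/5},1]$ and all unit $z\in\mathbb R^n$,
\begin{equation}
\sup_{s\leq\tau}\|P_s-e^{sa}P_0\|<\tau^2,\qquad
|(\mathcal Y_\tau-a\mathcal G_\tau)z|<\tau|\mathcal G_\tau^{1/2}z|+2\tau^3 .
\label{cons}
\end{equation}
Let $\mathcal A$ be the event that $B_s-I$ and $\sigma\int_0^sdw\,PP^T$ have norm at most $\sigma^{4/5}$ throughout $[0,1]$. Fifth moments give $\mathbb P(\mathcal A^c)\leq C\sigma$. On $\mathcal A$, the matrix $x_0$ is consistent. Indeed, the first inequality follows from (\ref{fact}) and $\|G_s-e^{sx_0}\|\leq s^2/2$, and the second from (\ref{obs}) and the Cauchy--Schwarz inequality.

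The consistent set is open, and $\kappa(\cdot,P_0)$ is continuous on each set of matrices of fixed rank. Fix a sequence containing a dense subset of each of these sets. Let $\hat a$ be its first consistent term whose $\kappa$ is at least half the supremum over its consistent terms, or zero if there is none. On $\mathcal A$, the matrix $\hat a$ is consistent and $\kappa(\hat a,P_0)\geq\kappa_0/2$.

Work on $\mathcal A$, and put $\xi=\hat a-x_0$ and $\mu=\|\xi\mathcal G_\tau^{1/2}\|$. By (\ref{cons}), $|\xi\mathcal G_\tau z|\leq2\tau|\mathcal G_\tau^{1/2}z|+4\tau^3|z|$ for all $z$. Taking $z=\xi^Tz'$ and maximizing over unit $z'$ gives $\mu^2\leq2\tau\mu+4\tau^3\|\xi\|$. Hence $\mu\leq3\tau+\tau^2\|\xi\|$. The average of $\|\xi P_s\|$ on $[0,\tau]$ is at most $\sqrt n\,\mu$. The first part of (\ref{cons}) and (\ref{vis}) now give
$$
\|\xi\Pi_{x_0,\tau}\|+\|\Pi_{\hat a,\tau}\xi\|\leq C_1(\tau+\tau^2\|\xi\|)/\kappa_0,
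$$
with a constant $C_1\geq1$. By the definition of the projections, $\|(I-\Pi_{\hat a,\tau})\xi(I-\Pi_{x_0,\tau})\|\leq2/\tau$. Therefore
$$
\|\xi\|\leq C_1(\tau+\tau^2\|\xi\|)/\kappa_0+2/\tau .
$$
If $\kappa_0\geq8C_1\sigma^{2/5}$, we may choose $\tau$ with $1/8\leq C_1\tau^2/\kappa_0\leq1/2$. This gives $|\hat a-x_0|^2\leq C/\kappa_0$, and $\E\kappa_0^{-1}\leq C$.

Finally, let $\hat x$ be the projection of $\hat a$ on the ball of radius $\sigma^{-1/3}$ about $\tilde x$. If this ball contains $x_0$, the error is at most $\min(|\hat a-x_0|,2\sigma^{-1/3})$. The excluded events have probability at most $C\sigma^{4/5}$, and so contribute $O(1)$ to the mean square error. If the ball misses $x_0$, the error is at most $2|\tilde x-x_0|$. This case contributes at most $4\sigma^4\,\E|\tilde x-x_0|^{14}\leq C$.
\end{IEEEproof}

\begin{proposition}
\label{floor}
If $n\geq k+2$ and $t\geq1$, then $\Ro(t)\geq c$ for every $\sigma>0$.
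\end{proposition}

\begin{IEEEproof}
Take zero velocity before $t-1$, condition on the past, and relabel the last interval as $[0,1]$. Let $b$ be an independent standard Brownian motion in $\so$. For small $\epsilon>0$ put
$$
x_s=\epsilon\int_0^sb_u\,du,\qquad \xi_s=\epsilon^2s^2G_sJ_{P_0}G_s^T,\qquad x'=x+\xi,
$$
where $G$ is the flow of $x$. The law of a Brownian motion plus an adapted drift $u$ has relative entropy at most $\frac12\E\int|u|^2$ with respect to Wiener measure \cite{Leh}. Here $x'$ is obtained by adding the drift $\ddot\xi/\epsilon$ to $b$, and $|\ddot\xi|\leq C\epsilon^2(1+|x|^2+|\dot x|)$. The laws of $x$ and $x'$ are thus within $C\epsilon$ in total variation.

For fixed $b$ and an observation $P$ driven by $x$, we have $\xi_sP_s=\epsilon^2s^2G_sJ_{P_0}(B_s-I)P_0$. By (\ref{fact}) and (\ref{kl}), $\operatorname{KL}(\mathbb P_x\|\mathbb P_{x'})\leq C\epsilon^4$. Combining the two bounds, the pairs $(x,P)$ and $(x',P)$ have laws within $C\epsilon$.

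Since $|x_1-x'_1|=\epsilon^2$, no estimate is at distance less than $\epsilon^2/2$ from both. So $\mathbb P(|\hat x-x_1|<\epsilon^2/2)\leq\frac12+C\epsilon$. Also $x$ is admissible with probability tending to one as $\epsilon\to0$. For a small fixed $\epsilon$, with probability at least $1/4$, the velocity is admissible and the error is at least $\epsilon^2/2$.
\end{IEEEproof}

\section{Hiding the rotation of the noise}
\label{mask}

Let $S$ denote the solution of (\ref{obs}) in $SO(n)$ with $S_0=I$. We construct velocities for which the fluctuation of $S$ about a nominal motion carries almost no information on that motion.

\begin{theorem}
\label{masking}
For each $\epsilon>0$ there is $\delta>0$ such that the following holds for all sufficiently small $\sigma$. Put
$$
v=(\delta^2/\sigma)^{2/7},\qquad T=nv,\qquad\theta_s=s^2/(2n).
$$
There are a law $\mathbb Q$ on paths $[0,T]\to SO(n)$ and, for each $A\in\so$ with $A^3=-A$, an admissible random velocity $x^A$ independent of $w$ and measurable in $A$, such that:
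\begin{enumerate}
\item $x^A_0=0$ and $|x^A_T-vA|\leq1$;
\item under $x^A$, the law of $X_s=S_se^{-\theta_sA}$, $s\leq T$, is within $\epsilon$ of $\mathbb Q$ in total variation.
\end{enumerate}
The law $\mathbb Q$ does not depend on $A$.
\end{theorem}

\begin{IEEEproof}
We fix a small $\delta$ and let $v\to\infty$, so that $\sigma=\delta^2v^{-7/2}$. Put $h=\delta v^{-3}$. Constants $C$ do not depend on $\delta$. The notation $\Ot$ hides powers of $\log v$ and constants depending on $\delta$ and $q$. All bounds are uniform in $A$.

The operator $\J=[A,\cdot\,]$ on $\so$ is skew-symmetric, with spectrum in $\{0,\pm i,\pm2i\}$. Let $O_s=e^{\theta_s\J}$ and let $W$ be a standard Brownian motion in $\so$. We first treat the linear process $\sigma O_sW_s$, and return to the group in Step 5.

\emph{Step 1: the finest scales need no hiding.}
We use an orthonormal $C^1$ wavelet basis $(\psi_\alpha)$ of $L^2[0,T]$ with the following properties \cite{CDV}. Each $\psi_\alpha$ has a scale $\ell=\ell_\alpha=2^{-j}T$ and is supported in an interval $I_\alpha$ of length at most $C\ell$. It satisfies $|\psi_\alpha|\leq C\ell^{-1/2}$ and $|\dot\psi_\alpha|\leq C\ell^{-3/2}$. At each scale there are at most $CT/\ell$ intervals, with bounded overlap. The functions have integral zero except at the coarsest scale, where we take $I_\alpha=[0,T]$.

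The primitive $f_{\alpha0}(s)=\int_0^s\psi_\alpha$ is then supported in $I_\alpha$. Choose $s_\alpha\in I_\alpha$ and put $\vartheta_\alpha(s)=\theta_s-\theta_{s_\alpha}$. With independent standard Gaussian $g_\alpha\in\so$, we can write
$$
W=\sum_\alpha f_{\alpha0}\,O_{s_\alpha}^{-1}g_\alpha,\qquad
OW=\sum_\alpha f_{\alpha0}\,e^{\vartheta_\alpha\J}g_\alpha .
$$
Define $V$ by deleting the factor $e^{\vartheta_\alpha\J}$ from the terms of the second series with $\ell_\alpha<h$. Then $O^{-1}V$ is the image of $W$ under an operator $I+\mathcal E$ on the Cameron--Martin space, with
$$
\|\mathcal E\|_{\rm HS}^2=\sum_{\ell_\alpha<h}\int\Big\|\frac d{ds}\big[f_{\alpha0}(e^{-\vartheta_\alpha\J}-I)\big]\Big\|_F^2ds
\leq C\sum_{\ell_\alpha<h}(v\ell_\alpha)^2\leq Cv^2Th\leq C\delta .
$$
Its relative entropy with respect to $W$ is $\frac12\sum_i(\mu_i-\log(1+\mu_i))\leq C\delta$, where the $\mu_i$ are the eigenvalues of $\mathcal E+\mathcal E^*+\mathcal E\mathcal E^*$. So the laws of $V$ and $OW$ are within $C\sqrt\delta$.

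\emph{Step 2: completing the covariance.}
The spectrum of $\J$ gives
$$
e^{\vartheta\J}=I+\sum_{r=1}^4\chi_r(\vartheta)M_r,\qquad
(\chi_r(\vartheta))_r=(\cos\vartheta-1,\ \sin\vartheta,\ \cos2\vartheta-1,\ \sin2\vartheta),
$$
where the real operators $M_r$ depend on $A$ and have norm at most one. For $\ell_\alpha\geq h$ put $\varepsilon_\alpha=\min(1,v\ell_\alpha)$ and $f_{\alpha r}=f_{\alpha0}\chi_r(\vartheta_\alpha)/\varepsilon_\alpha$. These functions do not depend on $A$. Since $0\leq\dot\theta\leq v$ and $\ddot\theta=1/n$,
\begin{equation}
|f_{\alpha r}^{(m)}|\leq C\ell_\alpha^{1/2}(v+\ell_\alpha^{-1})^m\qquad(0\leq r\leq4,\ 0\leq m\leq2).
\label{fb}
\end{equation}
In terms of $f_{\alpha0},\dots,f_{\alpha4}$, the $\alpha$th term of $V$ has coefficient vector $(g_\alpha,\varepsilon_\alpha M_1g_\alpha,\dots,\varepsilon_\alpha M_4g_\alpha)$. Its covariance is $\operatorname{diag}(I,0,0,0,0)+\varepsilon_\alpha\Delta_\alpha$, with $\|\Delta_\alpha\|\leq5$. Take new independent standard Gaussian $\eta_\alpha\in\so^5$ and set
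$$
\nu_s=\sigma\sum_{\ell_\alpha\geq h}\sqrt{\varepsilon_\alpha}\sum_{r=0}^4f_{\alpha r}(s)\big[(5I-\Delta_\alpha)^{1/2}\eta_\alpha\big]_r .
$$
The corresponding coefficients of $V+\nu/\sigma$ have covariance $\operatorname{diag}(I,0,0,0,0)+5\varepsilon_\alpha I$. Hence the law $\mathbb Q_0$ of $\sigma V+\nu$ does not depend on $A$. The law of
$$
\zeta=\sigma OW+\nu
$$
is within $C\sqrt\delta$ of $\mathbb Q_0$.

\emph{Step 3: bounded coefficients.}
For $\ell_\alpha>v^{-2}$, truncate the coordinates of $\eta_\alpha$ at $\pm\log v$. There are $O(v^3)$ of them, so anything changes only with probability $o(1)$.

For $h\leq\ell_\alpha\leq v^{-2}$, replace the coordinates one at a time by independent copies of a fixed bounded variable $\eta'$ with the same first nine moments as a standard Gaussian $\eta$. The five-point Gauss--Hermite rule provides such a variable. Given the other coordinates, $\sigma^{-1}O^{-1}\zeta$ is a fixed translate of $W+\eta g$. By (\ref{fb}), the Cameron--Martin norm $\lambda$ of $g$ satisfies $\lambda^2\leq Cv\ell_\alpha\leq C/v$. One replacement therefore costs the total variation between $Z+\lambda\eta$ and $Z+\lambda\eta'$, where $Z$ is an independent standard Gaussian. Taylor's formula in $L^1$ for the Gaussian density bounds this by $C\lambda^{10}\leq Cv^{-5}$. There are at most $Cv^4/\delta$ replacements, so their total cost is $o(1)$.

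From now on $\nu$ and $\zeta$ use the modified coefficients. The law of $\zeta$ is within $C\sqrt\delta+o(1)$ of $\mathbb Q_0$.

\emph{Step 4: the velocity.}
By (\ref{fb}), scale $\ell$ contributes to $|\nu|$, $|\dot\nu|$ and $|\ddot\nu|$ at most $C\sigma$ times, respectively,
$$
\sqrt\ell,\qquad v\sqrt\ell+\sqrt v,\qquad v^2\sqrt\ell+\sqrt v/\ell,
$$
with an extra factor $\log v$ when $\ell>v^{-2}$. At $s=0$ all $f_{\alpha r}$ vanish and $|\dot f_{\alpha r}(0)|\leq C\ell^{-1/2}$. Summing over $h\leq\ell\leq T$ and using $\sigma\sqrt v/h=\delta$, we obtain the deterministic bounds
$$
|\nu|=\Ot(v^{-3}),\qquad|\dot\nu|=\Ot(v^{-2}),\qquad|\ddot\nu|\leq C\delta+o(1),\qquad|\dot\nu_0|=\Ot(v^{-3}).
$$
Define
$$
y_s=\dot\nu_s-\dot\theta_s\J\nu_s,\qquad
\tilde y_s=y_s-(1-v^2s)_+\,y_0,\qquad
x^A_s=\dot\theta_sA+\tilde y_s .
$$
Then $\tilde y_0=0$, $|\tilde y|=\Ot(v^{-2})$, and $\tilde y$ has Lipschitz constant at most $C\delta+o(1)$. As $|A|/n\leq1/2$, the velocity $x^A$ is admissible for small $\delta$ and large $v$, and property 1) holds.

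\emph{Step 5: return to the group.}
Condition on $\nu$. The process $X$ solves
$$
dX=\dot\theta\,[A,X]\,ds+\tilde yX\,ds+\sigma\circ dw\,X .
$$
Near the identity write $X=e^z$. In these coordinates the vector field $[A,X]$ is exactly $\J z$. They are normal coordinates for the bi-invariant metric, so the metric tensor is $I+O(|z|^2)$ and the first-order coefficients of the Laplacian are $O(|z|)$. Until it leaves a small fixed ball, $z$ therefore has the law of the solution of
\begin{equation}
dz=b_s(z)\,ds+\sigma\Sigma(z)\,dW,\qquad z_0=0,
\label{chart}
\end{equation}
where $\Sigma$ depends only on $n$ and
$$
\|\Sigma(z)-I\|\leq\min(\tfrac12,C|z|^2),\qquad
|b_s(z)-\dot\theta_s\J z-\tilde y_s|\leq C|z|(|\tilde y_s|+\sigma^2).
$$
Cut off the remainders outside the ball, so that the coefficients are globally Lipschitz and these bounds hold everywhere.

Let $\Phi$ be a Borel version, under the law of $\sigma W$, of the solution map $\zeta\mapsto z$ of the It\^o equation $dz=\Sigma(z)\,d\zeta$, $z_0=0$. It does not depend on $A$ or $\nu$. Our process $\zeta$ satisfies
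$$
d\zeta=\beta_s\,ds+\sigma O_s\,dW_s,\qquad\beta_s=\dot\theta_s\J\zeta_s+y_s .
$$
Its law is absolutely continuous with respect to that of $\sigma W$. Thus $z=\Phi(\zeta)$ has the diffusion matrix of (\ref{chart}) and drift $\Sigma(z_s)\beta_s$.

We compare the two drifts. Uniformly in $s\leq T$, we have $\|\zeta_s\|_q=\Ot(v^{-3})$ and $\|\beta_s\|_q=\Ot(v^{-2})$. Since $\Sigma$ is bounded, $\|\sup_s|z_s|\|_q=\Ot(v^{-1})$. From $z-\zeta=\int(\Sigma(z)-I)\,d\zeta$ and the inequalities of H\"older and Burkholder,
$$
\sup_s\|z_s-\zeta_s\|_q\leq\Ot(v^{-1})\sup_s\|z_s\|_{4q}^2 .
$$
A first application gives $\|z_s\|_q=\Ot(v^{-3})$ for every $q$. A second gives $\|z_s-\zeta_s\|_q=\Ot(v^{-7})$. Now
$$
|\Sigma(z)\beta-b(z)|\leq C\big[\,|z|^2|\beta|+v|z-\zeta|+|z|(|\tilde y|+\sigma^2)\big]+|y-\tilde y|,
$$
and the bracket is $\Ot(v^{-5})$ in $L^2$. By Girsanov's theorem, the relative entropy of $\Phi(\zeta)$ with respect to the solution of (\ref{chart}) is at most
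$$
C\sigma^{-2}\big[T\,\Ot(v^{-10})+v^{-2}|y_0|^2\big]=\Ot(v^{-1}).
$$
The process $\Phi(\zeta)$ leaves the ball with probability $o(1)$. Hence the laws of $X$ and $\exp\Phi(\zeta)$ are within $o(1)$, uniformly in $\nu$.

Average over $\nu$, and let $\mathbb Q$ be the image of $\mathbb Q_0$ under $\exp\Phi$. The total error is $C\sqrt\delta+o(1)$, which proves property 2).
\end{IEEEproof}

\begin{proposition}
\label{seven}
If $n\geq2k+2$, $\sigma$ is sufficiently small and $t\geq\sigma^{-2}$, then $\Ro(t)\geq c\sigma^{-2/7}$.
\end{proposition}

\begin{IEEEproof}
Apply Theorem \ref{masking} with $\epsilon=1/(4n)$. Take zero velocity before $t-T$, condition on the past, and write $P=P_{t-T}$. Draw $A$ independently and uniformly from the $O(n)$-conjugacy class defined by $A^3=-A$ and $\operatorname{rank}A=2\lfloor n/2\rfloor$. Use $x^A$ on the last interval. The observation there is $X_se^{\theta_sA}P$, and
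$$
e^{\theta A}P=P+\sin\theta\,AP+(1-\cos\theta)A^2P .
$$
At a cost $\epsilon$ in total variation, we may take $X$ independent of $A$. No estimator of $A$ is then better in mean square than $\bar A=\E[A\,|\,AP,A^2P]$.

The law of $A$ is invariant under the stabilizer of $P$ in $O(n)$. Averaging over this group gives a version of $\bar A$ that is an equivariant function of $(AP,A^2P)$. Let $E$ be the span of the columns of $P$, $AP$ and $A^2P$. Then $\bar A$ commutes with every orthogonal map fixing $E$ pointwise. Being skew-symmetric, its compression to $E^\perp$ is zero.

On the other hand, $E$ and $E^\perp$ are invariant under $A$, and $\dim AE\leq2k$. So $A$ has rank at least $2\lfloor n/2\rfloor-2k\geq2$ on $E^\perp$. It follows that $|A-\bar A|\geq1$.

Given any $\hat x$, let $\hat A$ be the projection of $\hat x/v$ on the ball of radius $\sqrt{n/2}$, which contains $A$. Since $|\hat A-A|^2\leq2n$, in the true model $\E|\hat A-A|^2\geq1-2n\epsilon=1/2$. Hence $\|\hat x-x_t\|_2\geq v/\sqrt2-1$.
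\end{IEEEproof}

Theorem \ref{masking} also shows that Theorem \ref{middle} needs an initial waiting time. For any $k\leq n-2$, the choices $A=\pm J_{P_0}$ give the same nominal observation. So $\Ro(T)\geq c\sigma^{-2/7}$ at the time $T\asymp\sigma^{-2/7}$, for small $\sigma$, even on the sphere $S^2$.

\section{Velocities produced by feedback}
\label{feed}

A feedback can keep a spin close to the vertical space, whatever the current frame is.

\begin{proposition}
\label{five}
If $n\geq k+2$, $\sigma\leq1$ and $t\geq\sigma^{-2}$, then $\Rc(t)\geq c\sigma^{-2/5}$.
\end{proposition}

\begin{IEEEproof}
Let $v=c_0\sigma^{-2/5}$, $T=2v$ and $\ell=\sigma^2v$, with $c_0\leq1/2$ to be chosen. We compare the zero velocity with a feedback that vanishes before $t-T$. Relabel the last interval as $[0,T]$, and define a smoothed frame $\bar P$ by
$$
\frac{d\bar P_s}{ds}=\frac\delta v\,\frac{D_s}{m_s},\qquad
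D_s=P_s-\bar P_s,\qquad m_s=(\ell^2+\|D_s\|_F^2)^{1/2},\qquad\bar P_0=P_0 .
$$
It moves towards $P_s$, so $\|\bar P_s\|\leq1$. Set
$$
x_s=\frac s2\,(I-\bar P_s\bar P_s^T)J_{P_0}(I-\bar P_s\bar P_s^T).
$$
The equations for $(P,\bar P)$ have smooth coefficients and bounded solutions, so they are well posed. We have $|\dot x|\leq\frac12+C\delta$ and $|x_T|\geq v(1-C\delta)$. Fix $\delta$, depending only on $n$, so that $x$ is admissible and $|x_T|\geq v/2$. Since $(I-PP^T)P=0$, also $\|x_sP_s\|_F\leq Cv\|D_s\|_F$.

Under the zero velocity, $m_s$ is bounded, and It\^o's formula shows that the drift of $m_s^3$ is at most $-3(\delta/v)\|D_s\|_F^2+C\sigma^2m_s$. Put $U=\E\int_0^T\|D_s\|_F^2ds$. As $m_T\geq m_0$,
$$
U\leq C\ell\,\E\int_0^Tm_s\,ds\leq C\ell\big(\ell T+\sqrt{TU}\big),
$$
whence $U\leq C\ell^2T$. By (\ref{kl}),
$$
\operatorname{KL}(\mathbb P_0\|\mathbb P_x)\leq C\sigma^{-2}v^2\ell^2T\leq C\sigma^2v^5=Cc_0^5 .
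$$
Choose $c_0$ so that the total variation is at most $1/2$. Then either $\mathbb P_0(|\hat x|\geq v/4)\geq1/4$ or $\mathbb P_x(|\hat x|<v/4)\geq1/4$. In both cases the root mean square error is at least $v/8$.
\end{IEEEproof}

\section{Special case of complete observation}
\label{full}

The last bound is the classical one for a Lipschitz signal in white noise \cite{Tsy}. We include its short proof.

\begin{proposition}
\label{classical}
For $t\geq\sigma^{2/3}$ and every $k$, we have $\Rc(t)\geq\Ro(t)\geq c\sigma^{2/3}$. If $k\geq n-1$, then also $\Rc(t)\leq C\sigma^{2/3}$.
\end{proposition}

\begin{IEEEproof}
Let $T=\sigma^{2/3}$ and $|\xi|=1$. The velocities $0$ and $(s-t+T)_+\xi$ differ by $T$ at time $t$. By Girsanov's theorem, the relative entropy of the observations is at most $T^3/(6\sigma^2)=1/6$. The testing argument just used gives the lower bound.

If $k\geq n-1$, there is no vertical space. The anti-development of \cite{BSLM} is then $Z_s=\int_0^sx_u\,du+\sigma w_s$, and it is a function of the observed path. The estimator $(Z_t-Z_{t-T})/T$ has error at most $T+C\sigma/\sqrt T\leq CT$.
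\end{IEEEproof}

\section{Conclusion}

For continuous observation with isotropic multiplicative noise, the long-time minimax error for an angular velocity of bounded acceleration has been determined on every Stiefel manifold, up to constants depending on $n$. Any positive noise level allows the vertical component to be recovered with bounded error from one column, at any speed. For $k\leq n-2$, the boundary between slow and fast variation is $L\asymp\sigma^4$. As the noise vanishes, $\lfloor n/2\rfloor$ columns are necessary and sufficient to keep the error bounded in open loop, and $n-1$ columns in closed loop. Sampled observations, additive sensor noise and an unknown acceleration bound are not covered by these results.

\end{document}
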